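\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb,amsmath}
\usepackage{dsfont,mathrsfs}

\newtheorem{Prb}{Problem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prp}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Rem}{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\one}{\mathds{1}}
\newcommand{\nlap}{\boldsymbol{\mathcal{L}}}
\newcommand{\cen}{\varsigma_{\nlap}}
\newcommand{\Proj}{\boldsymbol{\Pi}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\begin{frontmatter}

\title{Penalty Scheduling and Finite-Time Convergence\\ in Proximal Point State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distributed Proximal Point scheme for state estimation from relative measurements depends on one nonnegative penalty shared by all the agents. With a constant penalty, it converges in finite time only on complete graphs. This work lets the penalty vary in time. Under a controllability condition on the adjacency and degree matrices, whenever the best constant penalty is nonzero, a finite sequence of positive penalties yields the least-squares estimate exactly. The sequence depends only on the graph, and exact arithmetic is assumed. For a uniformly random graph on $n$ nodes, a sequence of length polynomial in $n$ exists with probability tending to one. The best rate over all sequences is also determined for every tree and every regular graph. In particular, a tree admits finite-time convergence if and only if no node carries two isomorphic branches with more than one node each.
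\end{abstract}

\end{frontmatter}

\section{Introduction}

Multi-agent systems often have to reconstruct a global quantity from local comparisons. In clock synchronization, localization and camera calibration, each device measures the difference between its own state and those of its neighbors, and the network must compute the least-squares (LS) fit of these data by local exchanges.

The Proximal Point (PP) scheme of \citet{fabris2020} performs this task with a single design parameter, a penalty $\rho\ge0$ that weights the previous estimate of every agent. In that work, the best constant penalty is shown to be nonzero exactly when $\cen>1$, where $\cen$ is the mean of the extreme nonzero eigenvalues of the normalized Laplacian. The resulting convergence rate vanishes only for complete graphs. In \citep{fabris2022}, the rate is improved through agent-dependent weights, which are still constant in time. Classical PP methods, however, allow a different penalty at each iteration \citep{rockafellar1976}, and it is natural to ask what this freedom is worth here.

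The closest results concern finite-time consensus. The eigenvalues of a fixed weight matrix can be cancelled one at a time by commuting updates \citep{kibangou2011,hendrickx2014}, which in general requires negative weights. Convex combinations also suffice on every connected undirected graph \citep{ko2009,hendrickx2015}, within $n(n-1)/2$ steps for $n$ agents, if the weights are redesigned link by link at each step. Neither method applies to the PP scheme. Its weights are nonnegative, all its links are always active, and only one scalar can be chosen.

The main contribution of this work is to show that this scalar is enough on almost every graph. The reason is that, on a nonregular graph, PP steps with different penalties need not commute. Under a controllability condition, the same inequality $\cen>1$ that makes a constant penalty useful guarantees exact convergence in finite time (Thm.~\ref{th:exact}). If, moreover, the maximum degree is attained only once and the Laplacian spectrum is simple, the number of steps is polynomial in $n$ and in the inverses of two spectral gaps (Thm.~\ref{th:poly}). A uniformly random graph meets all these conditions, with inverse-polynomial gaps, with probability tending to one (Thm.~\ref{th:random}). For trees and regular graphs, the best achievable rate is found without further assumptions (Thm.~\ref{th:tree} and Prop.~\ref{pr:regular}). The advance over finite-time consensus protocols lies in how little is controlled, and no improvement on their step counts is claimed.

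The problem is stated in Sec.~\ref{sec:problem}. Exact schedules are constructed in Sec.~\ref{sec:solution} and their length is analyzed in Sec.~\ref{sec:time}. Specific topologies are treated in Sec.~\ref{sec:topologies}, and Sec.~\ref{sec:conclusions} collects some open questions.

\section{Penalty Scheduling Problem}\label{sec:problem}

This section recalls the estimation scheme and formalizes the choice of its penalties.

\subsection{Network Model}

The network is a connected simple undirected graph $\mathcal G$ with $n\ge2$ nodes, adjacency matrix $\m A$, degree matrix $\m D$, Laplacian $\m L=\m D-\m A$ and maximum degree $d_M$. The all-ones vector is $\one$, the canonical vectors are $\m e_i$, and $\m J=\one\one^\top$. The normalized Laplacian $\nlap=\m D^{-1/2}\m L\m D^{-1/2}$ has eigenvalues $0=\lambda_0^{\nlap}<\lambda_1^{\nlap}\le\dots\le\lambda_{n-1}^{\nlap}\le2$, and
\[
\cen=(\lambda_1^{\nlap}+\lambda_{n-1}^{\nlap})/2 .
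\]
Every bipartite graph has $\lambda_{n-1}^{\nlap}=2$, hence $\cen>1$.

Let $\mathscr A$ be the real algebra generated by $\m I$, $\m A$ and $\m D$. It is closed under transposition and contains $\m J$, which is a polynomial in $\m L$. The graph is called \emph{AD-controllable} if $\mathscr A\one=\mathbb R^n$. This holds, for instance, when the pair $(\m A,\one)$ is controllable. It implies $\mathscr A=\mathbb R^{n\times n}$, because $\m M_1\m J\m M_2^\top$ then ranges over all rank-one matrices as $\m M_1,\m M_2$ vary in $\mathscr A$.

\subsection{Problem Statement}

Given noisy measurements $\tilde x_{ij}$ of the state differences $x_j-x_i$ along the edges, let $\tilde{\m x}$ have entries $\sum_{j}[\m A]_{ij}(\tilde x_{ji}-\tilde x_{ij})$. The LS estimates solve $2\m L\m x=\tilde{\m x}$, so they equal $\m x^\star=\frac12\m L^\dagger\tilde{\m x}$ up to a multiple of $\one$. With a \emph{schedule} of penalties $\rho_k\ge0$, the PP scheme reads
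\begin{align}
\m x(k)&=\m F_{\rho_k}\m x(k-1)+(2\m D+\rho_k\m I)^{-1}\tilde{\m x},\label{eq:scheme}\\
\m F_\rho&=(\m D+\tfrac\rho2\m I)^{-1}(\m A+\tfrac\rho2\m I)=\m I-(\m D+\tfrac\rho2\m I)^{-1}\m L.\nonumber
\end{align}
Each $\m F_\rho$ is row-stochastic, and $\m F_0$ has eigenvalues $\lambda_i^{\m F_0}=1-\lambda_i^{\nlap}$.

Let $\mathcal X=\{\m x:\one^\top\m x=0\}$, of dimension $N=n-1$. Set $\Proj=\m I-\m J/n$ and $\m S_\rho=\Proj\m F_\rho|_{\mathcal X}$. Since $\m x^\star$ is a fixed point of \eqref{eq:scheme} for every penalty, and $\m F_\rho\one=\one$,
\[
\Proj(\m x(k)-\m x^\star)=\m S_{\rho_k}\cdots\m S_{\rho_1}\Proj(\m x(0)-\m x^\star).
\]
A finite schedule is \emph{exact} if $\m S_{\rho_K}\cdots\m S_{\rho_1}=\m 0$. Equivalently, $\m x(K)$ is an LS estimate for all initial conditions and all measurements.

\begin{Prb}
Decide whether $\mathcal G$ admits an exact schedule and, more generally, determine the best rate
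\[
\mathfrak r^\star=\inf_{\rho_1,\rho_2,\ldots\ge0}\ \limsup_{k\to\infty}\|\m S_{\rho_k}\cdots\m S_{\rho_1}\|^{1/k}.
\]
\end{Prb}

Schedules are designed offline from the graph, and arithmetic is exact throughout.

\section{Finite-Time PP-Based Solution}\label{sec:solution}

In this section, exact schedules are obtained by repeatedly lowering the rank of the error map.

\subsection{Preliminary Observations}

As is usual for Jacobi-type iterations, $\mathcal X$ is given the energy product $\ip{\m x}{\m y}=\m x^\top\m L\m y$. Norms, adjoints and orthogonality refer to it unless otherwise stated. From
\begin{equation}\label{eq:form}
\ip{\m x}{\m S_\rho\m y}=\m x^\top\m L\m y-\m x^\top\m L(\m D+\tfrac\rho2\m I)^{-1}\m L\m y,
\end{equation}
all the $\m S_\rho$ are self-adjoint, and $\ip{\m x}{\m S_\rho\m x}$ is strictly increasing in $\rho$ for $\m x\ne\m 0$. The spectrum of $\m S_\rho$ is that of $\m F_\rho$ without the simple eigenvalue $1$. Thus $\|\m S_\rho\|\le1$, and $\m S_\rho$ is positive definite for $\rho\ge2n$.

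A product of operators $\m S_\rho$ is called a \emph{word}, the empty word being the identity. A word is \emph{positive} if all its penalties are positive. Its adjoint is obtained by reversing the schedule. Hence a \emph{palindrome}, namely a word whose schedule equals its reverse, is self-adjoint. For a self-adjoint operator $\m Z$, the mean of the largest and smallest eigenvalues is denoted by $\varsigma(\m Z)$, so that $\varsigma(\m S_0)=1-\cen$.

\begin{Lem}\label{lem:algebra}
The words with penalties in any given set of at least $n$ nonnegative values span $\{\Proj\m M|_{\mathcal X}:\m M\in\mathscr A\}$.
\end{Lem}
\begin{pf}
Every word has this form, since $\m F_\rho\in\mathscr A$. Conversely, the span of the words is an algebra containing $\m I-\m S_\rho=\Proj(\m D+\frac\rho2\m I)^{-1}\m L$. Cauchy matrices are invertible, so the matrices $(\m D+\frac\rho2\m I)^{-1}$ span all the polynomials $p(\m D)$. The algebra therefore contains every $\Proj p(\m D)\m L$. In particular it contains $\m L|_{\mathcal X}$, hence its inverse, hence every $\Proj p(\m D)|_{\mathcal X}$. Finally, $\mathscr A$ is spanned by the products $p_0(\m D)\m Lp_1(\m D)\cdots\m Lp_j(\m D)$, and $\m L=\Proj\m L\Proj$. \eop
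\end{pf}

A nonzero subspace $\mathcal M\subseteq\mathbb R^n$ is \emph{minimal} if $\mathscr A\m v=\mathcal M$ for all nonzero $\m v\in\mathcal M$. In this case, $\mathcal U=\Proj\mathcal M$ is contained in $\mathcal M$. By Lem.~\ref{lem:algebra}, it is invariant under all words and is spanned by the images of any of its nonzero vectors under words.

The space $\mathscr A\one$ is always minimal. Indeed, if $\m v=\m M\one\ne\m 0$ with $\m M\in\mathscr A$, then $\m J\m M^\top\m v=(\m v^\top\m v)\one$.

\subsection{Schedule Derivation}

The next lemma turns a strict inequality into an exact cancellation.

\begin{Lem}\label{lem:sign}
Let $\mathcal Y\subseteq\mathcal X$ be a subspace, and let $\m M$ be a palindrome of length $\ell$ with $\ip{\m v}{\m M\m v}<0$ for some $\m v\in\mathcal Y$. Then there are a positive palindrome $\m M'$ of length $\ell$ and a nonzero $\m y\in\mathcal Y$ such that $\m M'\m y\perp\mathcal Y$.
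\end{Lem}
\begin{pf}
Replace each penalty $\rho$ of $\m M$ with $(1-s)\rho+2ns$, obtaining palindromes $\m M_s$, $s\in[0,1]$. The smallest eigenvalue of the compression of $\m M_s$ to $\mathcal Y$ is continuous in $s$. It is negative at $s=0$, and positive at $s=1$ because $\m M_1=\m S_{2n}^\ell$. Hence it vanishes at some $s\in(0,1)$. Take $\m M'=\m M_s$ and a corresponding eigenvector $\m y$. \eop
\end{pf}

\begin{Prp}\label{pr:kill}
Let $\mathcal M$ be minimal and $\mathcal U=\Proj\mathcal M\ne\{\m 0\}$. If $\varsigma(\m Z|_{\mathcal U})<0$ for some palindrome $\m Z$, then a positive word vanishes on $\mathcal U$.
\end{Prp}
\begin{pf}
Choose a positive word $\m P$ minimizing the dimension of $\mathcal Y=\m P\mathcal U$, and suppose that $\mathcal Y$ contains $\m v\neq\m 0$. By minimality of $\mathcal M$, there is a word $\m W$ such that $\m W\m v$ has a nonzero component in the lowest eigenspace of $\m Z|_{\mathcal U}$. The lowest eigenvalue is negative and exceeds all the others in modulus. Therefore $\ip{\m v}{\m W^*\m Z^k\m W\m v}<0$ for large odd $k$.

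Apply Lem.~\ref{lem:sign} to the palindrome $\m W^*\m Z^k\m W$. The vector $\m P^*\m M'\m y$ belongs to $\mathcal U$, and for all $\m u\in\mathcal U$
\[
\ip{\m P^*\m M'\m y}{\m u}=\ip{\m M'\m y}{\m P\m u}=0 .
\]
Thus $\m P^*\m M'\m y=\m 0$. The positive word $\m P^*\m M'\m P$ then has smaller rank on $\mathcal U$ than $\m P$, a contradiction. \eop
\end{pf}

\begin{Thm}\label{th:exact}
An AD-controllable graph admits an exact schedule of positive penalties if and only if $\varsigma(\m Z)<0$ for some palindrome $\m Z$. In particular, it admits one if $\cen>1$, and hence if it is bipartite.
\end{Thm}
\begin{pf}
Sufficiency is Prop.~\ref{pr:kill} with $\mathcal M=\mathbb R^n$, and the last assertion follows with $\m Z=\m S_0$. Conversely, write a shortest vanishing positive word as $\m S_\rho\m W$, so that $\m W\ne\m 0$. Whenever $\m W\m x\ne\m 0$,
\[
\ip{\m W\m x}{\m S_0\m W\m x}<\ip{\m W\m x}{\m S_\rho\m W\m x}=0 .
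\]
Hence $\m Z=\m W^*\m S_0\m W$ is negative semidefinite and nonzero, which gives $\varsigma(\m Z)<0$. \eop
\end{pf}

The spectral condition cannot be omitted.

\begin{Prp}\label{pr:counter}
There are arbitrarily large AD-controllable graphs with no exact schedule.
\end{Prp}
\begin{pf}
Take the complements of two paths with $m$ and $m+3$ nodes, $m\ge4$. Join an end $a$ of the first path to an end $b$ of the second. The degrees are $m-3,m-2,m-1$ in the first block and $m,m+1,m+2$ in the second, with $m-1$ and $m+2$ attained only at $a$ and $b$. Thus $\mathscr A$ contains the coordinate projectors $\m E_1,\m E_2$ onto the blocks, and $\m e_a,\m e_b\in\mathscr A\one$. It also contains the adjacency matrices $\m E_i(\m J-\m I-\m A)\m E_i$ of the two paths. Their powers applied to $\m e_a,\m e_b$ span $\mathbb R^n$, so the graph is AD-controllable.

Let $\m f\in\mathcal X$ be constant on each block, with Euclidean norm $\|\m f\|_2=1$. In Euclidean operator norm, $\m L=m(\m I-\m f\m f^\top)+O(1)$ on $\mathcal X$, and $(m+t)(\m D+t\m I)^{-1}=\m I+O(1/m)$ uniformly in $t\ge0$. Hence, for an absolute constant $C$,
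\[
\|(m+t)\m S_{2t}-t\m I-m\m f\m f^\top\|_2\le C .
\]
Consider $\alpha\m f+\m w\in\mathcal X$ with $\alpha>0$, $\m f^\top\m w=0$ and $\|\m w\|_2\le\alpha$. Its image under $(m+t)\m S_{2t}$ has components $\alpha'\ge(t+m-2C)\alpha$ and $\|\m w'\|_2\le(t+2C)\alpha$. For $m>4C$, this set of nonzero vectors is therefore invariant under all words. \eop
\end{pf}

\section{Convergence Time Analysis}\label{sec:time}

Each rank reduction in Prop.~\ref{pr:kill} at least doubles the schedule. This section gives a construction in which the lengths add. Throughout it, $\mathcal G$ is AD-controllable, $\cen>1$, and exactly one node has degree $d_M$. By Lem.~\ref{lem:algebra}, the words span the space $\mathrm{End}(\mathcal X)$ of all operators on $\mathcal X$.

Write $\m T(t)=\m S_{2t}$ and $\mathcal I=\{n,n+1,\dots,3n\}$. A product of operators $\m T(t)$ with $t\in\mathcal I$ is an \emph{integer word}, and it is invertible. The symbol $\poly$ denotes a positive quantity at most $n^C$, for an absolute constant $C$ that may change between occurrences.

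The nonzero eigenvalues of $\m L$ lie in $[n^{-2},n]$. Hence, in the basis $\m e_i-\m e_n$ of $\mathcal X$, the coordinate norm and the energy norm agree up to a factor $\poly$. In this basis, integer words of length $\poly$ and their first derivatives in the penalties have rational entries, with numerators and denominators at most $e^{\poly}$. By Cramer's rule, a nonsingular matrix of size $\poly$ formed from such entries has an inverse of norm at most $e^{\poly}$.

\begin{Lem}\label{lem:short}
There is $\ell\le\poly/(\cen-1)$ such that every unit $\m v\in\mathcal X$ satisfies $\ip{\m v}{\m M\m v}<0$ for some palindrome $\m M$ of length at most $\ell$.
\end{Lem}
\begin{pf}
The span of the integer words of length at most $j$ grows strictly with $j$ until it stabilizes. Thus $\mathrm{End}(\mathcal X)$ has a basis of integer words $\m W_i$ of length less than $N^2$. Let $\m f$ be a unit eigenvector of $\m S_0$ for its smallest eigenvalue $-\beta\in[-1,0)$. The operator $\m x\mapsto\ip{\m v}{\m x}\m f$ has coefficients at most $e^{\poly}$ in this basis and maps $\m v$ to $\m f$. Therefore $c=|\ip{\m f}{\m W_i\m v}|\ge e^{-\poly}$ for some $i$.

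Put $\alpha=\max(\lambda_1^{\m F_0},0)$. Since $\beta-\lambda_1^{\m F_0}=2(\cen-1)$, one has $\alpha/\beta\le e^{-2(\cen-1)}$. For odd $k>\log(1/c)/(\cen-1)$, it follows that
\[
\ip{\m v}{\m W_i^*\m S_0^k\m W_i\m v}\le\alpha^k-c^2\beta^k<0 ,
\]
and the least such $k$ gives the stated length. \eop
\end{pf}

The next lemma provides a word that can be perturbed in every direction. Its proof is a quantitative accessibility argument in the spirit of \citet{jakubczyk1990}. It uses a classical property of irreducible Lie algebras containing a rank-one projector, whose proof is included.

\begin{Lem}\label{lem:interior}
There are an invertible word $\m G$ of length $m\le N^4$ and $\epsilon\in[e^{-\poly},1/2]$ such that $\m G(\m I+\m E)$ and $(\m I+\m E)\m G^*$ are positive words of length $m$ for every $\m E\in\mathrm{End}(\mathcal X)$ with $\|\m E\|\le2\epsilon$.
\end{Lem}
\begin{pf}
Define
\[
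\m Y(t)=\m T(t)^{-1}\m T'(t)=\Proj(\m A+t\m I)^{-1}(\m D+t\m I)^{-1}\m L|_{\mathcal X}.
\]
Let $\mathfrak h$ be the span of the operators $\m W^{-1}\m Y(t)\m W$, with $t\in\mathcal I$ and $\m W$ an integer word. As above, words of length less than $N^2$ suffice. The first three steps show that $\mathfrak h=\mathrm{End}(\mathcal X)$.

\emph{Step 1: $\mathfrak h$ is a Lie algebra.} Let $\m H\in\mathfrak h$. Both $\m Y(t)$ and $\m T(t)^{-1}\m H\m T(t)$ belong to $\mathfrak h$ at the $2n+1$ points of $\mathcal I$. After multiplication by $\det(\m A+t\m I)\det(\m D+t\m I)$, they are polynomials of degree at most $2n$. So they belong to $\mathfrak h$ wherever they are defined. Differentiation gives $[\m T(t)^{-1}\m H\m T(t),\m Y(t)]\in\mathfrak h$. Conjugation by an integer word maps $\mathfrak h$ onto itself. Hence $[\mathfrak h,\m Y(t)]\subseteq\mathfrak h$ for $t\in\mathcal I$, and then $[\mathfrak h,\mathfrak h]\subseteq\mathfrak h$.

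\emph{Step 2: $\mathfrak h$ is irreducible.} Since $\m T'=\m T\m Y$, a subspace invariant under $\mathfrak h$ is invariant under $\m T(s)^{-1}\m T(t)$ for $s,t\ge n$. As $s\to\infty$, $\m T(s)\to\m I$. The subspace is thus invariant under all integer words, so it is $\{\m 0\}$ or $\mathcal X$.

\emph{Step 3: a rank-one projector.} Let $a$ be the node of degree $d_M$. The graph is connected and not regular, so $\m A-d_M\m I$ is invertible. The residue of $\m Y$ at $t=-d_M$ belongs to $\mathfrak h$ and equals
\[
\Proj(\m A-d_M\m I)^{-1}\m e_a\m e_a^\top\m L|_{\mathcal X}.
\]
Its trace is $-1$, because $\m e_a^\top\m L\Proj=\m e_a^\top\m L=-\m e_a^\top(\m A-d_M\m I)$. Thus $\mathfrak h$ contains an operator that equals $\m R=\mathrm{diag}(1,0,\dots,0)$ in a suitable basis. Let $\m b$ be the first vector of this basis.

The eigenspaces of $\m H\mapsto[\m R,\m H]$ split $\mathfrak h$ into a block-diagonal part $\mathfrak h_0$ and two parts $\mathfrak h_c,\mathfrak h_r$, supported on the off-diagonal entries of the first column and row. The subspace $\mathbb R\m b+\mathfrak h_c\m b$ is invariant under $\mathfrak h$, since
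\[
\mathfrak h_0\m b+\mathfrak h_r\mathcal X\subseteq\mathbb R\m b,\quad
[\mathfrak h_0,\mathfrak h_c]\subseteq\mathfrak h_c,\quad \mathfrak h_c\mathfrak h_c=0 .
\]
By Step 2 it equals $\mathcal X$, so $\mathfrak h$ contains all the matrix units of the first column. The transposed algebra is irreducible too, and gives those of the first row. Together with $\m R$, their commutators span the remaining ones.

\emph{Step 4: construction of $\m G$.} For an integer word $\m G=\m T(t_m)\cdots\m T(t_1)$, let $\mathfrak t(\m G)$ be the span of the operators $\m G^{-1}\partial\m G/\partial t_j$. The space $\mathfrak t(\m T(t)\m W\m G)$ contains both $\mathfrak t(\m G)$ and $\m G^{-1}\m W^{-1}\m Y(t)\m W\m G$. Hence, unless $\mathfrak t(\m G)=\mathrm{End}(\mathcal X)$, its dimension can be increased by adding at most $N^2$ factors. This yields a word $\m G$ of length $m\le N^4$ whose Jacobian with respect to some $N^2$ of its parameters is nonsingular.

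The inverse Jacobian has norm at most $\kappa=e^{\poly}$. On the unit ball around these parameters all penalties are positive, all factors are contractions, and the Jacobian is Lipschitz with a constant $1\le\Lambda\le\poly$. By the inverse function theorem, the image of the ball of radius $1/(2\kappa\Lambda)$ contains the ball of radius $1/(4\kappa^2\Lambda)$ around $\m G$. Since $\|\m G\|\le1$, the claim for $\m G(\m I+\m E)$ follows. Taking adjoints gives the other one. \eop
\end{pf}

These lemmas allow the direction of any error vector to be steered, gaining one dimension at a time.

\begin{Thm}\label{th:poly}
Let $\mathcal G$ be AD-controllable, with $\cen>1$ and a unique node of maximum degree. Suppose that consecutive eigenvalues of $\m L$, listed with multiplicity, differ by at least $\delta\in(0,1]$. Then there is an exact schedule of positive penalties of length
\[
K\le n^{C}\left(\frac1{\cen-1}+\frac1{\delta^2}\right),
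\]
where $C$ is an absolute constant.
\end{Thm}
\begin{pf}
Take $\ell,\m G,m,\epsilon$ from Lems.~\ref{lem:short} and~\ref{lem:interior}. Let $\m Z=\m T(t)$ with $t=2n^2/\delta$. Denote its eigenvalues by $z_1\ge\dots\ge z_N>0$, with orthonormal eigenvectors $\m b_i$. If $a_1<\dots<a_N\le n$ are the nonzero eigenvalues of $\m L$, the min-max principle gives $a_i/(t+n)\le1-z_i\le a_i/t$. Hence
\[
z_i-z_{i+1}\ge\frac\delta t-\frac{n^2}{t^2}=\frac{\delta^2}{4n^2},
\]
and some $k\le\poly/\delta^2$ satisfies
\begin{equation}\label{eq:ratio}
(z_{i+1}/z_i)^k\le\epsilon^2/4,\qquad 1\le i<N .
\end{equation}

Fix a nonzero $\m v\in\mathcal X$. Say that $\m w$ is \emph{reached} in $h$ steps if $\m W\m v\in\mathbb R\m w$ for a positive word $\m W$ of length at most $h$. Note that, if $\m W\m v=\m 0$, every vector is reached. Let $\mathcal B_j=\mathrm{span}(\m b_1,\dots,\m b_j)$ and $h_0=\ell+2m+k$. The claim is that every vector of $\m G\mathcal B_j$ is reached in $jh_0$ steps. This is trivial for $j=0$. Assume it for some $j<N$.

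First, there is a unit $\m p\perp\mathcal B_j$ such that all vectors within distance $\epsilon$ of $\m p$ are reached in $jh_0+\ell+m$ steps. For $j=0$, normalize $\m G^*\m v$. For $j\ge1$, apply Lems.~\ref{lem:short} and~\ref{lem:sign} to $\mathcal Y=\m G\mathcal B_j$, obtaining $\m y\in\m G\mathcal B_j$ with $\m G^*\m M'\m y\perp\mathcal B_j$. If this vector is zero, every vector is reached. Otherwise, normalize it. In both constructions, replacing $\m G^*$ with $(\m I+\m E)\m G^*$ gives the whole ball around $\m p$.

Now let $\m q\in\mathcal B_{j+1}$ be a unit vector, and use coordinates in the basis $\m b_i$. Change the $(j+1)$-th coordinates of $\m p$ and $\m q$ by at most $\epsilon/2$, obtaining $\hat{\m p}$ and $\hat{\m q}$ with $|\hat p_{j+1}|,|\hat q_{j+1}|\in[\epsilon/2,1]$. Set
\[
c=z_{j+1}^k\frac{\hat p_{j+1}}{\hat q_{j+1}},\qquad
\m p'=\hat{\m p}+c\sum_{i\le j}z_i^{-k}q_i\m b_i .
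\]
Then
\[
\m q':=c^{-1}\m Z^k\m p'=\hat{\m q}+c^{-1}\sum_{i>j+1}z_i^kp_i\m b_i .
\]
Since $\epsilon/2\le|c|z_{j+1}^{-k}\le2/\epsilon$, inequality \eqref{eq:ratio} gives $\|\m p'-\m p\|\le\epsilon$ and $\|\m q'-\m q\|\le\epsilon$. Thus $\m p'$ is reached, and so is $\m q'$ after $k$ more steps. As $\|\m q'\|\ge1/2$, there is $\m E$ with $\|\m E\|\le2\epsilon$ and $(\m I+\m E)\m q'=\m q$. The word $\m G(\m I+\m E)$ then reaches $\m G\m q$, which proves the claim.

For $j=N$, every vector of $\mathcal X$ is reached. This includes a nonzero vector in the kernel of $\m S_\tau$, where $\tau=-2\lambda_{\min}(\m A)>0$. Consequently, each $\m v$ is annihilated by a positive word of length at most $Nh_0+1$. Applying this to a nonzero vector in the range of the current word lowers its rank. After at most $N$ repetitions the word vanishes, so $K\le N(Nh_0+1)$. \eop
\end{pf}

\section{Results for Specific Topologies}\label{sec:topologies}

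The preceding results are now applied to a small example, to trees and regular graphs, and to random graphs.

\subsection{Case study: the path with four nodes}

The space $\mathcal X$ splits into vectors that are even and odd under the reflection of the path. The even part is a line, which is annihilated by $\rho=\sqrt5-1$. The penalty $\rho=\sqrt5+1$ maps the odd part onto the line spanned by $\m y=[1\ \ u\ \ {-u}\ \ {-1}]^\top$ with $u=1/\sqrt5$. A step with $\rho=0$ replaces $u$ with $(1-u)/(2u)$, so three such steps give $u=\sqrt5/2$. By \eqref{eq:form}, $\ip{\m y}{\m S_\rho\m y}=0$ when
\[
\frac{(3u-1)^2}{2+\rho/2}+\frac{(1-u)^2}{1+\rho/2}=3u^2-2u+1 .
\]
For $u=\sqrt5/2$ this has a unique positive root $\hat\rho\simeq0.429$. Reversing the preceding four steps, as in Prop.~\ref{pr:kill}, yields the exact schedule
\[
\sqrt5-1,\ \sqrt5+1,\ 0,\ 0,\ 0,\ \hat\rho,\ 0,\ 0,\ 0,\ \sqrt5+1 .
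\]

\subsection{Trees and Regular Graphs}

A \emph{branch} at a node $v$ of a tree is a component of $\mathcal G-v$, rooted at the neighbor of $v$. It is \emph{repeated} if another branch at $v$ is isomorphic to it as a rooted tree. For a branch $\mathcal T$, let $\mu(\mathcal T)$ be the spectral radius of the principal submatrix $\m F_0[\mathcal T]$. It vanishes exactly when $\mathcal T$ is a single node.

The following fact is used: for a tree, $\mathscr A\one$ is the space of vectors that are constant on the orbits of the automorphism group. It is Thm.~3.1 of \citet{lu2026}, and rests on an argument of \citet{mckay1977}.

\begin{Thm}\label{th:tree}
For a tree, $\mathfrak r^\star$ is the maximum of $\mu(\mathcal T)$ over the repeated branches, or zero if there are none. An exact schedule exists if and only if every repeated branch is a single node.
\end{Thm}
\begin{pf}
Denote the stated value by $\bar\mu$. Call a \emph{swap} an involutive automorphism that exchanges two isomorphic branches $\mathcal T,\mathcal T'$ at a node and fixes all other nodes. The vectors that are odd under this swap form a subspace of $\mathcal X$ on which $\m S_\rho$ acts as the nonnegative matrix $\m F_\rho[\mathcal T]$. If $\m f$ is a Perron vector of $\m F_0[\mathcal T]$ and $d_i$ is the degree of node $i$, then
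\[
[\m F_\rho[\mathcal T]\m f]_i=\frac{2d_i\mu(\mathcal T)+\rho}{2d_i+\rho}f_i\ge\mu(\mathcal T)f_i .
\]
Iteration gives $\mathfrak r^\star\ge\bar\mu$, and excludes exact schedules if $\bar\mu>0$.

Let $\mathcal M$ consist of the vectors fixed by all swaps. Its Euclidean orthogonal complement is the sum of the odd subspaces above, and $\m S_0$ has norm $\bar\mu$ there. It suffices to find a word vanishing on $\Proj\mathcal M$. Indeed, continuing with $\rho=0$ then achieves rate $\bar\mu$, and terminates in one more step if $\bar\mu=0$.

The swaps generate the group of automorphisms that fix each of the one or two central nodes. Let $\m B$ be diagonal, with entries $\pm1$ given by the bipartition, so that $\m F_0\m B\one=-\m B\one$. If no automorphism exchanges two central nodes, then $\mathcal M=\mathscr A\one$ is minimal and contains $\m B\one$. On $\Proj\mathcal M$, the operator $\m S_0$ has the eigenvalue $-1$ and all its eigenvalues are less than $1$. Thus Prop.~\ref{pr:kill} applies.

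Otherwise, an involution exchanges the two halves of the tree and the two color classes. The even and odd parts of $\mathcal M$ are $\mathcal M_+=\mathscr A\one$ and $\mathcal M_-=\m B\mathcal M_+$. Both are minimal, since $\m B\mathscr A\m B=\mathscr A$. The odd part contains $\m B\one$ and is treated as before.

If $n=2$, then $\Proj\mathcal M_+=\{\m 0\}$. If $n>2$, consider all the vectors that are even under the involution, identified with vectors on one half. On them, $\m F_0$ is similar to $\m C_+$, where
\[
\m C_\pm=\m D_h^{-1/2}(\m A_h\pm\m e_r\m e_r^\top)\m D_h^{-1/2}.
\]
Here $\m A_h,\m D_h$ are the principal submatrices on that half, and $r$ is its central node. Conjugation by the bipartition signs maps $-\m C_+$ to $\m C_-$. Let $\m C_\circ$ be obtained from either $\m C_+$ or $\m C_-$ by deleting row and column $r$. Interlacing, and the Perron--Frobenius theorem for the irreducible nonnegative matrix $\m C_-+\m I$, bound the second largest eigenvalue of $\m C_+$ by
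\[
\lambda_{\max}(\m C_\circ)<\lambda_{\max}(\m C_-)=-\lambda_{\min}(\m C_+).
\]
The Perron vector of $\m C_-+\m I$ is invariant under the automorphisms of the rooted half, so the eigenvalue $\lambda_{\min}(\m C_+)$ occurs on $\mathcal M_+$. Hence $\varsigma(\m S_0|_{\Proj\mathcal M_+})<0$, and Prop.~\ref{pr:kill} applies again. The product of the two words vanishes on $\Proj\mathcal M$. \eop
\end{pf}

\begin{Rem}
A path with $n\ge4$ nodes admits an exact schedule if and only if $n$ is even. For odd $n\ge5$, its two halves are repeated branches and $\mathfrak r^\star=\cos(\pi/(n-1))$.
\end{Rem}

On regular graphs the steps commute, and only the familiar cancellation of eigenvalues remains.

\begin{Prp}\label{pr:regular}
For a regular graph, $\mathfrak r^\star=\max(\lambda_1^{\m F_0},0)$. An exact schedule exists if and only if the graph is complete multipartite.
\end{Prp}
\begin{pf}
Let $d$ be the degree. On the eigenspace of $\m S_0$ for $\lambda$, the operator $\m S_\rho$ is multiplication by $(2d\lambda+\rho)/(2d+\rho)\ge\lambda$. Each $\lambda\le0$ is cancelled by $\rho=-2d\lambda$, while $\rho=0$ is best for all $\lambda>0$. Finally, a connected graph has exactly one positive adjacency eigenvalue if and only if it is complete multipartite \citep{smith1970}. \eop
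\end{pf}

\subsection{Random Graphs}

Let $\mathcal G$ be uniform among the graphs on $n$ labeled nodes. With probability tending to one (w.h.p.), it is connected and has the following properties:
\begin{itemize}
\item the pair $(\m A,\one)$ is controllable \citep{orourke2016};
\item exactly one node has maximum degree \citep{erdos1977};
\item consecutive eigenvalues of $\m L$ differ by at least $n^{-2}$, by Thm.~1.2 of \citet{christoffersen2025} and a union bound.
\end{itemize}
It remains to show that $\cen>1$. The two ends of the nontrivial spectrum of $\m F_0$ are symmetric to leading order, so a finer estimate is needed.

Put $s=\sqrt{n-1}$ and $\m H=(2\m A-\m J+\m I)/s$. This symmetric matrix has zero diagonal and independent uniform entries $\pm1/s$ above it. It satisfies the assumptions of Thms.~2.1 and~2.2 of \citet{erdos2012}, which allow a zero diagonal. With $\eta=n^{-0.4}$, those theorems imply that, w.h.p., the two largest eigenvalues of $\m H$ are $2+O(n^{-0.6})$ and
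\begin{equation}\label{eq:local}
\max_i\ \mathrm{Im}\,[(\m H-(2+\mathrm i\eta)\m I)^{-1}]_{ii}=O(\sqrt\eta).
\end{equation}

\begin{Prp}\label{pr:centroid}
W.h.p., $\cen=1+1/n+O(n^{-1.05})$.
\end{Prp}
\begin{pf}
All norms in this proof are Euclidean. Let $\Del=\mathrm{diag}(\m H\one)$, so that $2\m D=s^2\m I+s\Del$. For real $\theta$,
\begin{equation}\label{eq:pencil}
\frac2s\Big(\m A-\frac\theta s\m D\Big)=\frac{\m J}s+\m H_\theta-\Big(\theta+\frac1s\Big)\m I,
\end{equation}
where $\m H_\theta=\m H-\theta\Del/s$. By Hoeffding's inequality, $\|\Del\|\le\log n$ w.h.p.

Let $\m Q$ be the spectral projector of $\m H$ for $[2-\eta,2+\eta]$. By \eqref{eq:local}, the event $\Omega=\{\max_iQ_{ii}\le Cn^{-0.6}\}$ holds w.h.p.\ for a suitable constant $C$. The dependence between $\m Q$ and $\Del$ is handled by Seidel switching. Replace $H_{ij}$ with $\sigma_i\sigma_jH_{ij}$, for independent uniform signs $\sigma_i$. This preserves the law of $\m H$, every $Q_{ij}^2$, and $\Omega$. It turns $\Delta_{ii}$ into $\sum_lH_{il}\sigma_i\sigma_l$. Averaged over the signs, $\Delta_{ii}\Delta_{jj}$ equals $1$ for $i=j$ and $1/s^2$ otherwise. Since the squared Frobenius norm of $\m Q\Del\m Q$ is $\sum_{i,j}Q_{ij}^2\Delta_{ii}\Delta_{jj}$,
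\[
\mathbb E\big[\|\m Q\Del\m Q\|^2;\Omega\big]\le
\mathbb E\Big[\sum_iQ_{ii}^2+\frac{\mathrm{tr}\,\m Q}{s^2};\Omega\Big]=O(n^{-0.2}).
\]
By Markov's inequality, $\|\m Q\Del\m Q\|\le n^{-0.05}$ w.h.p.

Let $|\theta|\le3$, let $\m x$ be a unit vector, and put $w=\|\m x-\m Q\m x\|$. On the events above,
\begin{align*}
\m x^\top\m H\m x&\le2+O(n^{-0.6})-\eta w^2,\\
|\m x^\top\Del\m x|&\le n^{-0.05}+2w\log n .
\end{align*}
Maximizing over $w$ gives
\[
\m x^\top\m H_\theta\m x\le2+O(n^{-0.55})+\frac{9\log^2n}{s^2\eta}=2+O(n^{-0.55}).
\]
On the span of the two top eigenvectors of $\m H$ one has $w=0$, and so $\m x^\top\m H_\theta\m x\ge2-O(n^{-0.55})$. The two largest eigenvalues of $\m H_\theta$ are therefore $2+O(n^{-0.55})$, uniformly in $|\theta|\le3$. By the symmetry $\m H\mapsto-\m H$, the two smallest are w.h.p.\ $-2+O(n^{-0.55})$.

By rank-one interlacing, the same estimates hold for the second largest and the smallest eigenvalue of $\m J/s+\m H_\theta$. By Sylvester's law of inertia, the corresponding eigenvalues of \eqref{eq:pencil} have the signs of $s\lambda_1^{\m F_0}-\theta$ and $s\lambda_{n-1}^{\m F_0}-\theta$. Hence
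\begin{align*}
s\lambda_1^{\m F_0}&=2-1/s+O(n^{-0.55}),\\
s\lambda_{n-1}^{\m F_0}&=-2-1/s+O(n^{-0.55}).
\end{align*}
Adding these gives $\cen-1=1/s^2+O(n^{-1.05})$. \eop
\end{pf}

\begin{Thm}\label{th:random}
There is an absolute constant $C$ such that, w.h.p., a uniformly random graph on $n$ nodes admits an exact schedule of at most $n^C$ positive penalties.
\end{Thm}
\begin{pf}
By the three properties listed above and Prop.~\ref{pr:centroid}, Thm.~\ref{th:poly} applies w.h.p.\ with $\delta=n^{-2}$ and $\cen-1\ge1/(2n)$. \eop
\end{pf}

\section{Conclusions}\label{sec:conclusions}

Varying one common penalty makes the PP scheme exact on every AD-controllable graph with $\cen>1$, and in polynomially many steps on almost every graph. On trees, the only obstruction is a repeated branch with more than one node. On regular graphs, the obstruction is a positive second adjacency eigenvalue.

These are existence results: the exponent in Thm.~\ref{th:poly} has not been optimized, and sensitivity to rounding has not been studied. Other open questions are a structural description of the graphs with $\cen\le1$ that admit an exact schedule, and a polynomial bound on the length for the trees that admit one.

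\end{document}
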